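# Capacity expansion over two matroids and parametric matroid intersection have $2^{m^{o(1)}}$ breakpoints

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the cost of raising the bottleneck capacity of a common base of two matroids on $m$ elements. With fixed or linear costs, this cost is piecewise linear in the target capacity. We prove that it has $2^{m^{o(1)}}$ pieces. The same bound is proved for matroid intersection with arbitrary real weights that are affine in one parameter, and hence for planar projections of common base polytopes. No representation of the matroids and no bound on the data are assumed. Consequently, the max-min expansion problem for common bases, which includes bipartite perfect matchings, can be solved for all budgets with $2^{m^{o(1)}}$ weighted matroid intersection computations.

**Keywords:** bottleneck capacity expansion; parametric optimization; matroid intersection; submodular function; shadow of a polytope

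**Mathematics Subject Classification:** 05B35, 90C27, 90C31

## 1. Introduction

In a bottleneck capacity expansion problem, a budget is spent on the elements of a ground set so that some feasible subset gets a minimum capacity as large as possible. The central object is the least cost $b(z)$ of reaching capacity $z$. One budget asks for one point on the graph of $b$, while a planner who compares budgets needs the whole graph. Its size is the number of breakpoints of $b$.

Tayyebi and Deaconu [18] solved the problem for paths. They related the behaviour of their Secant-Newton method to these breakpoints, and they proposed matchings and cuts for further study. This paper bounds the number of breakpoints for bipartite matchings and, more generally, for the common bases of any two matroids.

### 1.1. Literature review on expansion and parametric problems

General algorithms for a single budget are given in [2, 21, 22]. The size of the whole cost curve is a question of parametric optimization, surveyed in [15].

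A single matroid has polynomially many breakpoints [5]. Shortest paths on $n$ nodes have $n^{O(\log n)}$ breakpoints [11], and this is attained [4, 10, 13]. Minimum $st$-cuts can have exponentially many [3].

The path lower bound carries over to bipartite matching. Hrubeš and Yehudayoff [12] placed the largest number of vertices of a planar projection of the Birkhoff polytope between $2^{\Omega(\log^2 n)}$ and $2^{O(n)}$, and asked for its true order. We know of no published subexponential bound for two general matroids.

### 1.2. Our contribution

**Theorem 1.1.** *For every $\varepsilon>0$ there is an $m_0$ with the following property. Let two matroids on a set $E$ of $m\ge m_0$ elements have a common base, and let each weight $\omega_e(z)$ be a real affine function of $z\in\mathbb R$. Then the maximum weight of a common base has at most $2^{m^\varepsilon}$ breakpoints.*

Thus no lower bound of the form $2^{m^c}$, $c>0$, is possible. By the path examples, the bound cannot be made polynomial.

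**Corollary 1.2.** *Consider the common bases of two matroids on $m$ elements.*

1. *With fixed or linear expansion costs, $b(z)$ has $2^{m^{o(1)}}$ pieces. It can be computed with $2^{m^{o(1)}}$ weighted matroid intersection computations.*
2. *Every planar projection of the common base polytope has $2^{m^{o(1)}}$ vertices.*

The proof works with the dual function. Suppose that it has a small subgradient at some point, and has kinks of much larger total size nearby. We show that some of these kinks must occur near values from a short list that does not depend on the point. The list lets us carry nearly feasible solutions across a short parameter interval. This produces a new list, valid for smaller infeasibility. After $O(1/\varepsilon)$ stages, optimal bases are carried across without change.

Removing short dependencies in stages is in the spirit of [7, 11]. We also use ball growing [1], the sweeping of charges familiar from potential theory, and a swapping argument inspired by Razborov [17].

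Section 2 states the problem and gives some initial results. Section 3 constructs the list. Section 4 proves Theorem 1.1, and Section 5 concludes.

## 2. Problem statement

Each $e\in E$ has a capacity $c_e$ and an upper bound $c_e^u$. Raising its capacity to $z$ costs $0$ if $z\le c_e$, costs $\bar w_e+w_e(z-c_e)$ if $c_e<z\le c_e^u$, and is impossible otherwise. The value $b(z)$ is the least total cost of a common base. Between consecutive values among the $c_e$ and $c_e^u$, this is a matroid intersection problem with affine weights. We therefore fix two matroids and weights $\omega(z)$ as in Theorem 1.1.

We write $y(A)=\sum_{e\in A}y_e$. The norm $\|\cdot\|$ is the $\ell_1$ norm, and $\|\cdot\|_A$ is its restriction to $A$. A *level set* of a vector $u$ is a set $\{u>\kappa\}$. Logarithms have base 2.

A *base polytope* is a set $\{y: y(A)\le f(A)\ \forall A,\ y(E)=f(E)\}$ with $f$ submodular and $f(\emptyset)=0$. The following facts are standard [9, 14].

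- Faces, negatives and Minkowski sums of base polytopes are base polytopes. Tight sets are closed under union and intersection.
- A point maximizes $u$ exactly when all level sets of $u$ are tight. Otherwise some direction $1_e-1_f$ improves it.
- The face maximizing $u$ is a product over the classes of equal coordinates of $u$, called *cells*. Each factor depends only on the cell and on the set of elements above it, and has constant coordinate sum.
- If $y,y'$ are points with $y_e>y'_e$, then there is an $f$ with $y_f<y'_f$ such that $y-\alpha(1_e-1_f)$ and $y'+\alpha(1_e-1_f)$ are feasible for small $\alpha>0$.

**Lemma 2.1.** *Let $y$ be a point of a base polytope $P$.*

(a) *Every integer vector $\phi$ has a maximizer $y'\in P$ with $\|y'-y\|\le2\langle\phi,y'-y\rangle$.*

(b) *If $y$ maximizes $u$ and $\delta\ge0$, then $u+\delta1_A$ has a maximizer $y'$ with $y'\ge y$ on $A$ and $y'\le y$ outside $A$.*

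(c) *For disjoint sets $X,X'$, there is a $y'\in P$ such that $y'-y$ is nonnegative on $X$, nonpositive on $X'$ and zero elsewhere, and*
$$(y'-y)(X)=\min_{X\subseteq A\subseteq E\setminus X'}\ \max_{y''\in P}(y''-y)(A).$$

*Proof.* For (a), maximize $\phi$ among the points satisfying the inequality. An improving exchange would preserve the inequality.

For (b), take a maximizer nearest to $y$. If a sign were wrong, the exchange property would give a nearer one.

For (c), maximize the left side under the sign conditions. For all $e\in X$ and $f\in X'$, some tight set contains $e$ but not $f$. Intersections and unions of these sets give $A$. □

Given weights $\lambda_{ef}\ge0$ on pairs of distinct elements, a *load* is a vector
$$\sum\theta_{ef}\lambda_{ef}(1_e-1_f),\qquad |\theta_{ef}|\le1 .$$

**Lemma 2.2.** *Let a base polytope $P$ contain $\chi$ and $-\chi$, and let $\mathcal P$ be a set of pairs. Suppose that $\sum_X|\chi(X)|\ge\Delta$ for every partition of $E$ into parts $X$ that separates all pairs of $\mathcal P$. Then there are weights on $\mathcal P$, of total $\Omega(\Delta/\log^2m)$, all of whose loads lie in $P$.*

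*Proof.* Put $f(A)=\max_{y\in P}y(A)\ge0$. Maximize the total weight subject to the condition that the pairs separated by each $A$ weigh at most $f(A)$. All loads then lie in $P$. Let $W$ be the optimum.

By linear programming duality and greedy set covering, some family $\mathcal F$ separates all pairs of $\mathcal P$ and satisfies $\Sigma:=\sum_{A\in\mathcal F}f(A)=O(W\log m)$. Put $\phi=\sum_{A\in\mathcal F}1_A$. The sum over a uniformly random subfamily distinguishes a given pair with probability at least $1/2$. So some $k=O(\log m)$ such sums $\phi_1,\dots,\phi_k$ distinguish all pairs of $\mathcal P$.

By Lemma 2.1(a), both $\pm\chi$ are within $4\Sigma$ of the face maximizing $\phi$. On that face $\langle\phi,y\rangle\ge0$, and the maxima of $\phi_j$ and $\phi-\phi_j$ sum to at most $\Sigma$. Hence $\phi_j$ varies there by at most $\Sigma$.

Maximize $\phi_1,\dots,\phi_k$ in succession. The resulting face is within $(4+2k)\Sigma$ of both $\pm\chi$. On it, all intersections of level sets of the $\phi_j$ have constant sums. So does each part of the partition generated by the $\phi_j$. Therefore $\Delta\le(4+2k)\Sigma$. □

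Let $\mathcal G$ be a finite nonempty set of affine functions, and let $0<\theta<1$. A compact interval of positive length is *$(\mathcal G,\theta)$-calm* if $|g(z')-g(z)|\le\theta|g(z)|$ for all its points $z,z'$ and all $g\in\mathcal G$.

**Lemma 2.3.** *All but $|\mathcal G|+1$ breakpoints can be covered by $O(|\mathcal G|m^3/\theta)$ calm intervals.*

*Proof.* Goemans's lemma [16] says that, for $c\in\mathbb R^m$, a positive sequence of numbers $\langle c,y\rangle$ with $y\in\{0,\pm1\}^m$, each at most half its predecessor, has length $O(m\log m)$.

For a fixed $z_0$, every breakpoint $z$ satisfies $z-z_0=-\langle\omega(z_0),y\rangle/\langle\omega',y\rangle$ for such a $y$, where $\omega'$ is the slope vector. So the nonzero distances $|z-z_0|$ lie in $O(m^3)$ dyadic ranges.

Take the roots of the nonconstant members of $\mathcal G$, together with $0$. Classify the other breakpoints by the nearest of these points and the dyadic range of the distance. Each class is covered by $O(1/\theta)$ calm intervals. □

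## 3. A short list of potential differences

In this section, $G:\mathbb R^V\to\mathbb R$ is convex, submodular and invariant under adding a constant to all coordinates. Also $|V|\le m$.

A *sample* consists of a chain $p^0\le\dots\le p^L$ in $\mathbb R^V$ and of pair weights whose sum at each vertex is at most 1. Its *pairs* are those of positive weight.

- Its *mass* is the total weight.
- Its *windows* are the boxes $[p^{\ell-1},p^\ell]$.
- A window has *cost at most $t$* if, for every load $\chi$, some point of the window has a subgradient within distance $t$ of $\chi$. The sample has cost at most $t$ if all windows do.
- The *range* of a pair $(e,f)$ is $[p^0_e-p^L_f,\ p^L_e-p^0_f]$.

A vector $r$ *hits* the sample if $r_e-r_f$ lies in the range of some pair $(e,f)$. Translating the chain or decreasing weights never increases costs or ranges.

**Theorem 3.1.** *For every $\varepsilon>0$ there is a $C$ such that the following holds for all large $m$, all $G$ as above and all $t\ge1/m$. Some set of at most $2^{C\log^2m}$ real numbers meets a range of every sample that has a coordinatewise strictly increasing chain, at least $m^C$ windows, cost at most $t$ and mass at least $m^\varepsilon t$.*

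### 3.1. Gradient inequalities

Until the proof of Theorem 3.1, all functions are also continuously differentiable and strongly convex modulo constants. This class is closed under three operations:

- subtracting a linear function whose coefficients sum to zero;
- minimizing over the coordinates outside a nonempty set $U$, which gives a function $G_U$ [19];
- fixing the coordinates outside $U$ up to one common additive variable.

Write $\xi=\nabla G$. Its coordinates sum to zero, and $\xi_e$ is nonincreasing in every coordinate other than $e$.

**Lemma 3.2.**

(a) *If $p\ge r$ on $A$ and $p\le r$ outside $A$, then $\xi(p)(A)\ge\xi(r)(A)$.*

(b) *Let $A=\{p>r\}$ and $\varphi(p,r)=\xi(p)(A)-\xi(r)(A)$. Then $\xi(p\vee r)$ is at most the vector that equals $\xi(p)$ on $A$ and $\xi(r)$ elsewhere. Likewise, $\xi(p\wedge r)$ is at least the vector that equals $\xi(r)$ on $A$ and $\xi(p)$ elsewhere. In both cases the distance is $\varphi(p,r)$.*

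(c) *If $\chi$ has sum zero and is supported on $\{p>r\}$, then $\|\xi(p\vee r)-\chi\|\le\|\xi(p)-\chi\|+\|\xi(r)\|$. The symmetric statement holds for minima.*

(d) *Let $\hat p$ agree with $p$ on $U\neq\emptyset$ and have zero gradient outside $U$. Then $\hat p$ is nondecreasing in $p$, and $\|\xi(\hat p)-\chi\|\le\|\xi(p)-\chi\|$ for every $\chi$ supported on $U$.*

*Proof.* For (a), first lower the coordinates of $r$ outside $A$, and then raise those in $A$. Neither move decreases $\xi(A)$.

The inequalities in (b) follow from monotonicity. Summing coordinates gives the distance. Part (c) follows because a vector of sum zero has norm twice that of its positive part.

In (d), monotonicity is that of the unique minimizer of a submodular function [19]. Put $\Delta=\xi(\hat p)-\xi(p)$, and apply (a) to $\{\hat p>p\}\cup\{e\in U:\Delta_e<0\}$. This bounds the negative part of $\Delta$ on $U$ by $\|\Delta\|_{\{\hat p>p\}}$. Together with the symmetric bound, it gives $\|\Delta\|_U\le\|\xi(p)\|_{V\setminus U}$. □

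Call $r$ *thin* if $\|\xi(r)\|\le t$. Every window of cost at most $t$ contains a thin point.

**Lemma 3.3.** *Let a thin $r$ not hit a sample of cost at most $t$, and let $\kappa\in\mathbb R$. Except for pairs of total weight at most $4t$, each pair has $r+\kappa<p^1$ at both ends or $r+\kappa>p^{L-1}$ at both ends.*

*Proof.* Assume $\kappa=0$. Each pair has an end at which $r$ lies outside $[p^0,p^L]$. Consider the pairs with $r_e<p^0_e$ at one end and $r_f\ge p^1_f$ at the other. Let $W$ be their weight.

Load these pairs fully, with the negative sign at $e$. Take a corresponding point $q$ of the first window. For $A=\{q>r\}$, Lemma 3.2(a) gives
$$-t\le\xi(r)(A)\le\xi(q)(A)\le-W+t.$$
So $W\le2t$. The other case uses the last window. □

### 3.2. Four reductions

A *system* consists of $G$, a finitely supported distribution of samples, and a probability measure $\nu$ on $V$. It has parameters $L,M,t,\gamma,\Gamma$ such that:

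- each sample has $L$ windows, mass $M>0$ and cost at most $t$;
- each fixed vector hits the random sample with probability at most $\gamma$;
- $\nu(e)\nu(f)\ge1/\Gamma$ for every pair of every sample.

Every pair meets the set of at most $\sqrt\Gamma$ vertices with $\nu\ge\Gamma^{-1/2}$. Hence $M\le\sqrt\Gamma$, and $\Pi:=\Gamma/M\ge1$. For a sample, let $\mu$ be the probability measure proportional to the total weight at each vertex.

Fix $\varepsilon>0$. An *improvement* is a system on at most $|V|$ vertices with
$$\Pi'\le(1-\Omega(1))\Pi,\qquad \frac{M'}{t'}\ge\Big(\frac{\Pi'}{\Pi}\Big)^{\varepsilon}\frac Mt,\qquad L'=\Omega(L).\tag{3.1}$$
An event is *reducible* if, whenever it has probability $\pi>0$, there is an improvement with $\gamma'=O(\gamma/\pi)$.

Implicit constants may depend on $\varepsilon$ and on the other fixed constants, but not on $m$ or on the system. We assume that $M/t$ and $L$ exceed a sufficiently large constant. Weights are scaled down, and chains are shortened, whenever equal masses or lengths are needed.

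**Lemma 3.4.** *For every $a\in(0,1)$ there is a $\beta>0$ such that the following holds for every fixed $W\subseteq V$. If $\nu(W)\le\beta$, the event $\mu(W)\ge a$ is reducible. If $\nu(W)\ge a$, the event $\mu(W)\le\beta$ is reducible.*

*Proof.* Condition on the event. In the first case, keep the pairs meeting $W$ and use the measure $\frac12\nu+\frac12\nu(\cdot\mid W)$. Then $M'=aM$ and $\Gamma'=4\beta\Gamma$.

In the second case, keep the pairs avoiding $W$ and use $\nu(\cdot\mid V\setminus W)$. Then $M'=(1-2\beta)M$ and $\Gamma'=(1-a)^2\Gamma$. Both systems satisfy (3.1) for small $\beta$. □

A *run* is a sequence of $\Omega(L)$ consecutive windows, excluding the first and the last. Its bottom and top are denoted by $\underline p$ and $\overline p$.

**Lemma 3.5.** *For every $a\in(0,1)$ there is a $\beta>0$, depending only on $a$ and $\varepsilon$, such that the following event is reducible for every fixed $r\in(\mathbb R\cup\{\infty\})^V$: for some run and some $\kappa$, we have $\nu\{\overline p>r+\kappa\}\le\beta$, while the pairs inside $\{\underline p>r+\kappa\}$ weigh at least $aM$. The same holds with the order reversed.*

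*Proof.* Condition on the event, keep only the run and these pairs, and translate so that $\kappa=0$. Put $X=\{\overline p>r\}$. Let $W$ consist of the vertices that lie in $X$ with probability more than $\sqrt\beta$. Then $\nu(W)\le\sqrt\beta$. By Lemma 3.4, we may assume that, with probability at least $1/2$, the pairs avoiding $W$ weigh at least $aM/2$.

Draw $k=\lfloor1/(4\sqrt\beta)\rfloor$ independent samples and take the coordinatewise maximum of their chains. Keep a pair of sample $i$ if it avoids $X_j$ for all $j\ne i$. The expected mass is at least $akM/8$. So the mass is at least $akM/16$ with probability at least $a/16$.

At the ends of a kept pair, its own sample attains the maximum throughout the chain. Thus ranges and vertex weights do not increase. Realize a load by taking the maximum of the $k$ corresponding points. As in Lemma 3.2(c), the cost is at most $kt$. The ratio $M/t$ is multiplied by $a/16$, and $\Pi$ by $16/(ak)$. This gives (3.1) for small $\beta$. □

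The remaining two reductions split the vertex set. They use the following selection step.

**Lemma 3.6.** *Let $V_1,\dots,V_J$ be disjoint, with $J$ constant and $\nu(V_i)\le\beta$. For each $i$, let $G_i$ be a random function on $V_i$ and possibly one extra vertex. Independently of $G_i$, let a random sample for it with $\Omega(L)$ windows be given. Assume that its pairs lie in $V_i$ and come, without enlarged weights or ranges, from an old sample conditioned on an event of probability $\pi$.*

*Let $M_i$ be its mass and $t_i$ its average window cost. If $0<c\le1\le K$ are constants and*
$$\mathbb E\sum M_i\ge cM,\qquad\mathbb E\sum t_i\le Kt,\qquad(8\beta/c)^\varepsilon\le c/(16K),$$
*then there is an improvement with $\gamma'=O(\gamma/\pi)$.*

*Proof.* The sum over $i$ of
$$M_i-\frac{cM}4\Big(\frac{t_i}{Kt}+\nu(V_i)+\frac1J\Big)$$
has expectation at least $cM/4$. Each term is at most $M$, so some term is positive with constant probability. We may fix $G_i$ and an interval $[M',2M']$ containing $M_i$ while keeping a constant probability.

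At least half the windows have cost at most $2t_i\le16KtM'/(cM)$. Merge windows so that each new one contains such a window. With the measure $\nu(\cdot\mid V_i)$, we have $\Gamma'=\nu(V_i)^2\Gamma$ and $M'\ge c\nu(V_i)M/8$. Hence $\Pi'\le(8\beta/c)\Pi$. □

**Lemma 3.7.** *For every $a>0$, all sufficiently large constants $s$, and fixed thin $r_1,\dots,r_s$, the following event is reducible: no $r_j$ hits the sample, and for some $p\in[p^1,p^{L-1}]$ and some $\kappa$, the pattern $\{j:p_v>r_{j,v}+\kappa\}$ of a $\mu$-random vertex $v$ has entropy at least $as$.*

*Proof.* Condition on the event and translate so that $\kappa=0$.

*Small classes.* For $B\subseteq\{1,\dots,s\}$, let the class $V_B$ consist of the vertices at which $B$ indexes the $|B|$ smallest $r_j$, with ties broken by index. For each size of $B$, the classes partition $V$.

Patterns of probability at most $2^{-as/2}$ have total probability at least $a/2-1/s$. At most $(s+1)2^{as/4}$ classes have $\nu$-measure above $\beta=2^{-as/4}$. Call the other classes *small*. Patterns whose class is small therefore have probability at least $a/3$.

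Apply Lemma 3.3 to every $r_j$, and discard the first and last windows. After a further conditioning of constant probability, there is a fixed size $0<k<s$ with the following property. Pairs of weight at least $aM/(4s)$ lie inside small classes of that size, and at their ends the chain lies strictly between $r^-$ and $r^+$. Here $r^-$ and $r^+$ are the coordinatewise $k$th and $(k+1)$th smallest of the $r_j$. Keep only these pairs.

Threshold functions have monotone formulas of polynomial size [20]. By Lemma 3.2(c), every order statistic of some of the $r_j$ has gradient norm $s^{O(1)}t$. Applying $q\mapsto(q\vee r^-)\wedge r^+$ therefore gives samples of cost $s^{O(1)}t$ in the box $[r^-,r^+]$.

*Weak interaction.* Let $C_j$ be the union of the classes of size $k$ with $j\notin B$. The point equal to $r^+$ on $C_j$ and $r^-$ elsewhere is $(r_j\vee r^-)\wedge r^+$. The opposite corner of the box is the $k$th smallest of the $r_i$ with $i\ne j$. By Lemma 3.2(a), $|\xi(q)(C_j)|\le s^{O(1)}t$ throughout the box.

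Fix $q$ on $C_j$. Each gradient coordinate in $C_j$ lies between its values for the lowest and highest choices outside $C_j$. Hence points $q,q'$ of the box satisfy
$$q=q'\text{ on }C_j\quad\Longrightarrow\quad\|\xi(q)-\xi(q')\|_{C_j}\le s^{O(1)}t.\tag{3.2}$$
The same holds for the complement of $C_j$.

*Making the classes independent.* Choose a point $o$ of gradient norm $s^{O(1)}t$ in the last window, and discard that window. With probability $1/2$, replace the whole sample, including $o$, by the constant chain $r^-$ without pairs.

For $j=1,\dots,s$, replace the current distribution as follows. Draw two independent copies. Use the first on $C_j$ and the second outside $C_j$.

For a window, let $\tau_A=\max_\chi\min_q\|\xi(q)-\chi\|_A$, over its loads $\chi$ and points $q$. No pair crosses $C_j$, so $\tau_{C_j}+\tau_{V\setminus C_j}\le\tau_V$. By (3.2), each replacement increases $\mathbb E\tau_V$ and $\mathbb E\|\xi(o)\|$ by at most $s^{O(1)}t$. In the end the data on different classes are independent, and each class has its original distribution.

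*Restricting to a class.* Obtain $G_B$ by fixing the coordinates outside $V_B$ at $o$, up to a common variable. This function is independent of the data on $V_B$. Set the extra coordinate of the chain to zero.

Fix a window, choose a worst load for each class, and realize their sum by a point $q\le o$. Raising $q$ to $o$ outside $V_B$ only decreases the gradient on $V_B$. By Lemma 3.2(a), the extra gradient coordinate is then at most
$$a_B=\|\xi(r^-|_{V_B},\,o|_{V\setminus V_B})\|_{V_B}.$$
Independently of the other classes, $o=r^-$ on $V_B$ with probability at least $1/2$. So $\mathbb E\sum a_B\le2\,\mathbb E\|\xi(o)\|$.

Summing positive parts shows that the expected total cost of the classes is $s^{O(1)}t$. Lemma 3.6 applies to the small classes with $c=a/(8s)$, $K=s^{O(1)}$ and $\beta=2^{-as/4}$. □

For the last reduction, fix thin $r_1,\dots,r_k$ and sets $\emptyset=S_0\subseteq\dots\subseteq S_R=V$ with $\nu(S_a\setminus S_{a-1})\le2/R$. A sample *fits position $i$*, where $1\le i<k$, if no $r_j$ hits it and there are a run, constants $\kappa_{ja}$ and a set $K$ such that:

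- $\nu(K)\ge1-\beta$ and $\mu(K)\ge1-\beta$;
- for $j\le i$ and $0<a<R$, the whole run is strictly above $r_j+\kappa_{ja}$ on $K\cap S_a$ and strictly below it on $K\setminus S_a$;
- for $j>i$, the same holds with above and below interchanged.

**Lemma 3.8.** *There are constants $R,k,\beta$ such that, if every position is fitted with probability at least $\pi$, there is an improvement with $\gamma'=O(\gamma/\pi)$.*

*Proof.* Take $R$ large, $k>(R+1)^R$, and then $\beta$ small. Let $U$ consist of the vertices which, for every position, belong to $K$ with conditional probability at least $1-\sqrt\beta$. Then $\nu(V\setminus U)\le k\sqrt\beta$.

Pass to $G_U$. By Lemma 3.2(d), the gradients $y_j$ at $r_j|_U$ have norm at most $t$. By the pigeonhole principle, some $i<j$ satisfy
$$|(y_i-y_j)(S_a\cap U)|\le t/R\quad\text{for all }a.$$
Condition on fitting position $i$. By Lemma 3.4 and Markov's inequality, we may assume that, with probability at least $1/4$,
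$$\mu(V\setminus U)\le1/10,\qquad\|y_i\|_{U\setminus K}+\|y_j\|_{U\setminus K}\le t/R.$$
Condition on this too, and replace $K$ by $K\cap U$. Put $U_a=U\cap(S_a\setminus S_{a-1})$. Keep the pairs that lie inside some $K\cap U_a$. By Lemma 3.3, they weigh at least $M/2$.

Apply the map of Lemma 3.2(d), with the set $K$, to the run. Every load is now realized in every window by a point $q$ whose gradient vanishes outside $K$. The sets
$$A=\{q>r_i+\kappa_{ia}\},\qquad A'=\{q<r_j+\kappa_{ja}\}$$
both agree with $S_a$ on $K$. Hence Lemma 3.2(a) gives
$$\varphi(q,r_i+\kappa_{ia})=\xi(q)(A')-y_i(A)\le y_j(A')-y_i(A)\le2t/R.\tag{3.3}$$

For each $U_a$ meeting $K$, truncate the run and the points $q$ to lie between $r_i+\kappa_{ia}$ and $r_i+\kappa_{i,a-1}$, omitting an undefined bound. Restrict them to $U_a$, and use the fixed function $(G_U-\langle y_i,\cdot\rangle)_{U_a}$. For the other nonempty $U_a$, use the constant chain $r_i$, which has cost zero.

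In a given window, let $q$ realize the sum $\chi$ of worst loads for the parts. By Lemma 3.2(b),(d) and (3.3), the cost for $U_a$ is at most
$$\|\xi(q)-\chi\|_{U_a}+\|y_i\|_{U_a}+5t/R.$$
These bounds sum to at most $7t$. Since the parts have measure at most $2/R$, Lemma 3.6 applies for large $R$. □

### 3.3. One of the reductions always applies

**Lemma 3.9.** *If $M/t$, $L$ and $1/\gamma$ exceed a constant depending on $\varepsilon$, there is an improvement with $\gamma'\le m^{O(1)}\gamma$.*

*Proof.* Fix $R,k,\beta$ from Lemma 3.8. Then choose integers $1/\eta$, $n$, $1/\eta_0$, $s$, $N$, $Z$, each sufficiently large in terms of its predecessors. The lower bounds on $M/t$, $L$ and $1/\gamma$ are chosen last.

*Preparation.* Divide the windows other than the first and last into $Z$ nearly equal runs. Draw $N$ independent samples. In sample $i$, select uniformly a run other than the two outer ones, and a thin point $p_i$ in it. Write $\mu_i$ for the measure of this sample. With probability at least $3/4$, no $p_j$ hits another sample.

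By Lemma 3.3, each value of $p_i-p_j$, or of $p_i^1-p_j$, then has $\mu_i$-probability $O(t/M)$. For each multiple $\alpha\in(0,1)$ of $\eta$, choose $\kappa_{ij}^\alpha$ so that
$$T_{ij}^\alpha=\{p_i>p_j+\kappa_{ij}^\alpha\}\quad\text{satisfies}\quad\mu_i(T_{ij}^\alpha)=\alpha\pm O(t/M).$$
By the same lemma, this constant can be chosen using $p_i^1$, independently of the selected run of sample $i$. We also arrange that $p_j+\kappa_{ij}^\alpha$ equals no chain point of sample $i$ in any coordinate.

At each vertex, this threshold lies within at most one run. So, with total probability at least $1/2$, there are no hits and all the sets
$$\{v:\ p_{j,v}+\kappa_{ij}^\alpha\text{ lies within the selected run of sample }i\}\tag{3.4}$$
have $\nu$-measure at most $\eta$. Their $\mu_i$-measure is $O(t/M)$.

We show that every such outcome contains an event of Lemma 3.4, 3.5 or 3.7, or distinct samples fitting all positions in Lemma 3.8. The fixed data of these events will come from $m^{O(1)}$ possibilities determined by the other samples. By averaging and independence, one of the reductions then applies with $\pi\ge m^{-O(1)}$. So assume that none of the events of the first three kinds used below occurs.

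*Step 1: samples on the same side give the same sets.* Colour each triple $x<y<w$ by recording, for every $\alpha$, whether
$$\mu_w(T_{wx}^\alpha\triangle T_{wy}^\alpha)>\eta_0\quad\text{and whether}\quad\mu_x(T_{xy}^\alpha\triangle T_{xw}^\alpha)>\eta_0.$$
Ramsey's theorem gives a homogeneous subsequence as long as we wish.

Suppose that one of these inequalities holds on it. Then, for some $i$ and $\alpha$, there are many sets $T_{ij}^\alpha$ at pairwise $\mu_i$-distance more than $\eta_0$. For each $j$, a set of vertices $v$ of $\mu_i$-measure at least $\eta_0/8$ has the property that
$$\{p_i-p_j>p_{i,v}-p_{j,v}\}$$
is within $\eta_0/4$ of $T_{ij}^\alpha$. One vertex $v$ therefore serves many $j$. The corresponding sets are at pairwise distance more than $\eta_0/2$.

Select $s$ of them greedily, each at distance more than $\eta_0/4$ from the Boolean algebra generated by the previous ones. This is possible because that algebra has at most $2^{2^s}$ members. Each selected set adds at least $\eta_0/2$ bits of entropy. This is the event of Lemma 3.7 for the vectors $p_j-p_{j,v}$.

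Hence none of the inequalities holds. Keep $n$ terms of the subsequence and number them $1,\dots,n$.

*Step 2: the two sides give complementary sets.* Say that $v$ *$i$-dominates* $v'$ if
$$p_{i,v}-p_{i,v'}>p_{j,v}-p_{j,v'}\quad\text{for all }j\ne i\text{ in the subsequence}.$$
Apply Lemma 3.5 to $r=\max_{j\ne i}(p_j-p_{j,v'})$ and the first run, and apply Lemma 3.3 to each $p_j$. If the vertices dominating $v'$ have $\mu_i$-measure at least $a$, it follows that their $\nu$-measure is at least a constant $\beta(a)>0$ independent of $n$. The same holds for the vertices dominated by $v$.

Call $1<i<n$ *bad* if $\mu_i(T_{i1}^\alpha\cap T_{in}^{1-\alpha})>\eta$ for some $\alpha$, and *good* otherwise. For bad $i$, the complement of the union of these two sets has nearly the same measure as their intersection. By Step 1, there are two sets of $\mu_i$-measure at least $\eta/2$ such that every vertex of the first dominates every vertex of the second.

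Apply the preceding observation once in each coordinate. The $i$-dominating ordered pairs then have $(\nu\times\nu)$-measure bounded below in terms of $\eta$ and $\varepsilon$ alone. An ordered pair is $i$-dominating for at most one $i$. So, for large $n$, at least $4k$ indices are good.

*Step 3: all differences have nearly the same level sets.* Call two sets *close* in a measure if their symmetric difference has measure bounded by a quantity tending to zero with $\eta$.

Let $i$ be good and $j<i<l$. The sets $T_{ij}^\alpha$ and $V\setminus T_{il}^{1-\alpha}$ are both $\mu_i$-close to $T_{i1}^\alpha$. Subtracting their defining inequalities shows that a level set of $p_l-p_j$ is also close to it. This holds for every $\alpha$, and level sets are nested. Consequently, each level set of $p_l-p_j$ is $\mu_i$-close to some $T_{i1}^\alpha$, and so to a level set of $g=p_n-p_1$.

By Lemma 3.4, these two level sets are $\nu$-close as well. The same lemma shows that each value of $g$ has small $\nu$-measure. We may thus choose level sets $S_0,\dots,S_R$ of $g$ as required for Lemma 3.8.

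*Step 4: the samples fit.* Take $4k$ good indices and keep every second one. Use the kept indices alternately for $r_1,\dots,r_k$ and for the $k-1$ samples between them. Let $i$ be such a sample, and let $j<i$ index one of the $r$'s.

Given $S_a$, choose $T=T_{ij}^\alpha$ that is $\mu_i$-close to it. Some good index lies between $j$ and $i$. By Step 3, $T$ is therefore $\nu$-close to a level set $S$ of $g$.

We claim that $T$ is also $\mu_i$-close to $S$. By Step 3 and Lemma 3.3, the pairs crossing $S$ have small relative weight. Apply Lemma 3.5 to the first run and the vector equal to $p_j$ outside $S$ and $\infty$ on $S$. Together with Lemma 3.3, it shows that $\mu_i(T\setminus S)$ is small. The reversed form, with the last run, treats $S\setminus T$.

Thus $S$ and $S_a$ are $\mu_i$-close, and hence $\nu$-close by Lemma 3.4. So $T$ is close to $S_a$ in both measures. The case $j>i$ is symmetric.

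Remove from $V$ these symmetric differences and the corresponding sets (3.4), for all $kR$ choices. For small $\eta$, the remaining set $K$ shows that sample $i$ fits its position. □

*Proof of Theorem 3.1.* First consider a finite family of samples. Replace $G$ by
$$\min_q\Big(G(q)+\frac1{2\zeta}\sum_e(p_e-q_e)^2\Big)+\zeta\sum_{e,f}(p_e-p_f)^2.$$
This function is in the class of Section 3.1. If $y\in\partial G(q)$, its first term has gradient $y$ at $q+\zeta y$. After merging windows in threes and taking $\zeta$ small, all samples have cost at most $2t$. Scale their masses to $m^\varepsilon t$.

Any distribution on the family, with $\nu$ uniform and $\Gamma=m^2$, is a system with $\Pi\le m^3$. Iterate Lemma 3.9 with $\varepsilon/5$ in place of $\varepsilon$. Since $\Pi\ge1$, the ratio of mass to cost stays at least $m^{2\varepsilon/5}/2$, and at most $O(\log m)$ iterations are possible. For large $C$ the windows do not run out. So the iteration must stop because $\gamma$ becomes too large. Hence some vector hits the original distribution with probability at least $\gamma_0=2^{-O(\log^2m)}$.

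By the minimax theorem, some random vector $r$ hits each sample with probability at least $\gamma_0$. Take $O(m^2/\gamma_0)$ equally spaced quantiles of each difference $r_e-r_f$. They form the required set.

For an infinite family, view a list of this fixed size as a point of a finite power of $[-\infty,\infty]$. Each sample imposes a closed condition, so compactness finishes the proof. □

## 4. Counting the breakpoints

Fix $0<\varepsilon<1/4$, let $m$ be large, and put $h=4\lceil m^{3\varepsilon}\rceil$ and $\Lambda=100\log m$.

### 4.1. Configurations

A *configuration at $z$* consists of a partition of $E$ into *groups* $S$ with scales $\sigma_S>0$, and of vectors $u,v$ with
$$|u_e+v_e-\omega_e(z)|\le\sigma_S\qquad(e\in S).$$
It is *$Y$-isolated* if $|u_e-u_f|$ and $|v_e-v_f|$ exceed $Y\sigma_S$ whenever $e\in S$ and $f\notin S$.

Let $F_1$ and $F_2$ be the faces of the two matroid base polytopes that maximize $u$ and $v$. A *state* is a point $x=(x^1,x^2)$ of $F_1\times F_2$. Its *imbalance* is $\|x^1-x^2\|$. Put
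$$\kappa_x(A)=\max_{y\in F_1-F_2}y(A)-(x^1-x^2)(A).$$
This quantity is nonnegative and affine in $x$. It is a sum of contributions from the cells of $u$ and $v$ that $A$ splits.

A *dictionary* $\mathcal D$ is a finite set of affine functions, closed under negation and containing all $\omega_e-\omega_f$. Elements $e,f$ are *$\tau$-adjacent* if $|u_e-u_f-d(z)|\le\tau$ for some $d\in\mathcal D$.

A *layering* is a map $E\to\{0,\dots,h\}$ that differs by at most 1 on $Y\sigma_S$-adjacent elements of each group $S$. Its *capacity* is the minimum of $\kappa_x(A)$ over the sets $A$ that contain layer $0$ and avoid layer $h$.

For $Y\ge2$, we say that $z$ has **property $H(\mathcal D,Y,T)$** if every layering has capacity less than $T/\Lambda$, for every $Y$-isolated configuration at $z$ and every state of imbalance at most $T$.

We also use *rounding at $\tau$* on a set $C$. For each of $u$ and $v$, sort the coordinates in $C$, join neighbours at distance at most $\tau$, and replace each resulting class by its least value. Coordinates move by at most $m\tau$. If all outside coordinates are farther away than this, the faces can only grow.

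### 4.2. Moving a configuration across an interval

Given $\mathcal D$ and $Y$, put
$$Q=100m^3Y,\qquad J=\lceil5\log m\rceil,\qquad\Theta=Q^{J+3},\qquad\theta=\Theta^{-4\log m}.$$
Let $\mathcal G$ consist of all sums of at most $h\log^3m$ members of $\mathcal D$. Let $I$ be a $(\mathcal G,\theta)$-calm interval.

**Lemma 4.1.** *Let $z\in I$ have property $H(\mathcal D,Y,T)$, where $T\ge1/m$. Take a $\Theta^3$-isolated configuration at $z$ and two states of imbalance at most $T/2$. Then the groups can be refined, keeping their scales, so that the following hold.*

(a) *There is a vector $s$, constant on the new groups, such that each cell of $u+s$ and of $v-s$ lies in a new group. The faces of these vectors contain two states at total distance at most $T/2$ from the given ones.*

(b) *There is an affine vector function $\pi$ with $\pi(z)=0$ such that each $z'\in I$ has a $\Theta$-isolated configuration with the new groups and scales $3m\sigma_S$. Its faces contain those in (a). On $S$, each coordinate of its first vector is within $m\sigma_S$ of $u+s+\pi(z')$.*

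*Proof.* We split *clusters* recursively. Initially $E$ is one cluster, with a scale larger than all differences of coordinates of $u$ and all $\Theta^2\sigma_S$. Elements of one cluster always receive the same shifts, so their differences remain the original ones.

*One round.* Let $C$ have scale $\sigma$. First remove $C\cap S$ for every original group $S$ with $\sigma\le\Theta^2\sigma_S$, and declare it a new group. If anything remains, call it $C$ again.

Measure distances in the $\sigma$-adjacency graph of $C$. Put $K=(h+2)(J+2)$ and $\rho=K\lceil\log_{3/2}m\rceil$. We choose a set $X\subseteq C$ with $|X|\ge|C|/4$, and denote its $K$-neighbourhood by $X^+$.

- If a ball of radius $\rho$ has at least $|C|/4$ elements, take it as $X$.
- Otherwise, start with $X=\emptyset$. Grow a ball around an element outside $X^+$ in steps of $K$, counting only elements outside $X^+$. Stop when the next step would increase the count by a factor of at most $3/2$, and add the counted elements to $X$. Repeat until $|X|\ge|C|/4$. Then $|X|<|C|/2$ and $|X^+|\le3|C|/4$.

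Put $\phi(e)=\max\{0,K-\operatorname{dist}(e,X)\}$. For $1\le r\le J+1$, let $\tau_r=\sigma Q^{r-J-2}$. Let $c_r$ be the minimum of $\kappa(A)$ over
$$\{\phi\le(h+2)r\}\subseteq A\subseteq\{\phi<(h+2)r+h\},\qquad A\subseteq C.\tag{4.1}$$
Here $\kappa$ is computed for the average of the two current states, with $C$ temporarily rounded at $\tau_r$. Each rounded cell is a clique of the adjacency graph.

Since $c_r\le2m$, some $r\le J$ satisfies
$$c_{r+1}\le2c_r+T/m^2.\tag{4.2}$$
Let $A$ attain $c_{r+1}$. Add $\delta1_A$ to $u$ and subtract it from $v$. Choose $0<\delta<\tau_{r+1}$ so that all resulting differences between $A$ and $C\setminus A$ exceed $\tau_{r+1}/(5m^2)=20mY\tau_r$ in absolute value.

Move both states by Lemma 2.1(b). They remain in the faces rounded at $\tau_{r+1}$. So they move by at most $4c_{r+1}$ in total, and only on rounded cells split by $A$.

The nonempty sets among $A$ and $C\setminus A$ become clusters of scale $\sigma/\Theta$. We have $|A|\le3|C|/4$ and $C\setminus A\subseteq X^+$. If $X$ was a single large ball, call $C\setminus A$ *central*. Otherwise it also has at most $3|C|/4$ elements.

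*Isolation.* When two elements are separated, their gaps in $u$ and $v$ are at least $Q$ times the scale of the clusters then left to process. For the removal of a group, this follows from the original isolation. Later shifts decrease geometrically, so they change each gap by less than half. Thus the order between separated elements never changes again, and different clusters evolve independently. The process ends because all $\sigma_S$ are positive.

*Total movement.* Let $\Sigma$ be the sum of the values $c_{r+1}$ used so far. We prove $\Sigma\le T/8$ by induction. The average state has imbalance at most $T/2+2\Sigma$.

Before a cut, regard the current clusters and the removed groups as the groups of a configuration. Round $C$ at $\tau_{r+1}$ and give it scale $3m\tau_{r+1}$. This configuration is $Y$-isolated. Truncating $\phi-(h+2)(r+1)$ to $[0,h]$ on $C$, with value zero elsewhere, gives a layering of capacity $c_{r+1}$. Hence $c_{r+1}<T/\Lambda$, and after the cut $\Sigma\le T/4$.

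Classify the nonempty sets $A$ cut off so far by $\lfloor\log_{4/3}|A|\rfloor$. There are at most $3\log m$ classes, and the sets in one class are disjoint. Fix a class. Undo all later operations inside each of its sets $A$. On $A$, use the rounding at its own $\tau_r$ followed by its shift, and give $A$ scale $3m\tau_r$. Together with the remaining clusters and groups, this is a $Y$-isolated configuration. Its average state has imbalance at most $T$.

Every cell split by a set in (4.1) lies in a $\tau_{r+1}$-cell contained in $A$. So its factor of the face, and the state on it, were not changed by the cut. The truncated functions $\phi-(h+2)r$ therefore give a layering whose capacity is the sum of $c_r$ over the class. This sum is less than $T/\Lambda$.

There are fewer than $m$ nonempty cuts. So (4.2) gives
$$\Sigma\le6T\log m/\Lambda+T/m\le T/8.$$
This proves (a), with $s$ the sum of the shifts.

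*Changing the parameter.* Put $H_0=\rho+K=O(h\log^2m)$. Let $C$ be central, and let $\bar\sigma_C$ be the scale of the round that created it. Following paths from the centre of the ball gives, for each $e\in C$, a sum $d_e^C$ of at most $H_0$ dictionary functions such that
$$|u_e-u_f-d_e^C(z)+d_f^C(z)|\le2H_0\bar\sigma_C\qquad(e,f\in C).$$
Count the initial cluster as central, with $d_e^E=0$ and with $\bar\sigma_E$ equal to $\Theta$ times its scale.

Put $\beta_e^C=d_e^C(z')-d_e^C(z)$, and define $\pi^C$ from the bottom up. If $e$ lies in no later central cluster, let $\pi_e^C=\beta_e^C$. Otherwise let $C'$ be the next one, with a fixed representative $g\in C'$, and put
$$\pi_e^C=\pi_e^{C'}+\beta_g^C-\beta_g^{C'}.$$
The function $d_e^C-d_g^C-d_e^{C'}+d_g^{C'}$ belongs to $\mathcal G$. Its value at $z$ is at most $4H_0\bar\sigma_C$ in absolute value. Calmness and induction give $|\pi_e^C-\beta_e^C|\le8\theta H_0\bar\sigma_C$.

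Let $\pi=\pi^E$. On each central cluster $C$, it differs from $\pi^C$ by a constant. Every cluster of scale $\sigma$ lies in a central cluster with $\bar\sigma_C\le\Theta^{3\log m}\sigma$, because noncentral clusters shrink by a factor $3/4$. Apply calmness to $d_e^C-d_f^C-d$. For $e,f$ in a cluster of scale $\sigma$ and $d\in\mathcal D$, we obtain
$$|\pi_e-\pi_f-d(z')+d(z)|\le\Theta^{-3}\big(\sigma+|u_e-u_f-d(z)|\big).\tag{4.3}$$

Now consider the vectors
$$u+s+\pi,\qquad v-s+\omega(z')-\omega(z)-\pi.$$
Use (4.3) with $d=0$ and $d=\omega_e-\omega_f$. Elements separated while processing a cluster of scale $\sigma$ have final gaps at least $\sigma/\Theta$. These gaps therefore change by less than half.

A new group was removed at a scale between $\Theta\sigma_S$ and $\Theta^2\sigma_S$. So its gaps to the outside remain at least $Q\Theta\sigma_S/4$. Within it, a nonnegative difference remains at least $-\sigma_S$. Rounding each new group at $\sigma_S$ thus restores all the weak inequalities of $u+s$ and $v-s$. This gives (b). □

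### 4.3. Reducing the imbalance

**Lemma 4.2.** *Let $I$ be as above and $T\ge1/4$. There is a dictionary $\mathcal D'$ of size $2^{O(\log^2m)}$ such that every $z\in I$ with property $H(\mathcal D,Y,T)$ has property $H(\mathcal D',\Theta^3,m^{-\varepsilon}T)$.*

*Proof.* Let $z_0,z_1$ be the ends of $I$, and let $B_1,B_2$ be the matroid base polytopes. For $k=0,1$, put
$$G_k(p)=\max_{x\in B_1}\langle p,x\rangle+\max_{x\in B_2}\langle\omega(z_k)-p,x\rangle.$$
This function is convex and submodular. It is invariant under constants because the two ranks are equal. Theorem 3.1 with $t=2T$ gives a set $D_k$.

Let $\mathcal D'$ consist of the affine functions $d$ with $d(z_0)\in D_0$ and $d(z_1)\in D_1$, their negatives, and all $\omega_e-\omega_f$.

Suppose that a configuration, a state $x$ and a layering violate the new property at $z$. Put $F=m^{-\varepsilon}T/\Lambda$. Lemma 2.1(c) and convexity give a second state $\tilde x$. Its difference vector exceeds $x^1-x^2$ by a total of $F$ on layer $0$, falls short by $F$ on layer $h$, and agrees with it elsewhere. Its imbalance is at most $m^{-\varepsilon}T+2F\le T/2$.

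*Many pairs.* Each cell lies in two consecutive layers. Give it the sign $(-1)^{\lfloor j/4\rfloor}$, where $j$ is its lowest layer. Multiply $\tilde x^i-x^i$ on each cell by this sign, and call the result $\Delta^i$. Put $\chi=(\Delta^1-\Delta^2)/2$.

The vector $\chi$ is supported on the layers divisible by 4. For $0<4j<h$, the cells whose lowest layer is below $4j$ have total change zero in each matroid. Subtracting these two identities shows that the sum of $\chi$ on layer $4j$ is $\pm F$.

Apply Lemma 4.1 to $x$ and $\tilde x$. Define $\chi'$ from the new states with the same signs, so that $\|\chi'-\chi\|\le T/4$. Let $P$ be the difference of the faces in Lemma 4.1(a). Let $\bar y\in P$ be the difference vector of the average new state. Then $\|\bar y\|\le T$. The new cells refine the old ones, so $\bar y\pm\chi'\in P$.

Let $\mathcal P$ consist of the pairs whose layers differ by at least 2. Every partition separating them satisfies
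$$\sum_X|\chi'(X)|\ge(h/4-1)F-T/4.$$
Apply Lemma 2.2 to $P-\bar y$ and halve the weights. For large $m$, we get weights on $\mathcal P$ of total at least $4m^\varepsilon T$, with sum at most 1 at each element. Adding any load to $\bar y$ gives a point of $P$. The sum on each new group is constant on $P$, so every weighted pair lies in one new group.

*Samples at the ends of $I$.* Fix $k$. Let $u',v'$ and $\sigma'_S=3m\sigma_S$ be given by Lemma 4.1(b) at $z_k$. With $C$ from Theorem 3.1, define
$$p_e^\ell=u'_e+2\ell m^5\sigma'_S\qquad(e\in S,\ 0\le\ell\le\lceil m^C\rceil).$$
Since $\Theta$ exceeds every fixed power of $m$, the order between different groups is fixed throughout these windows, for both $p$ and $\omega(z_k)-p$.

Take $y=x^1-x^2\in P$, with $x^1,x^2$ in the two faces. On the windows,
$$\Phi(p)=G_k(p)-\langle p,x^1\rangle-\langle\omega(z_k)-p,x^2\rangle$$
is a sum of nonnegative functions $\Phi_S(p|_S)$. Indeed, each maximization splits over the maximal consecutive stretches of elements from one group. Each $\Phi_S$ is invariant under constants, and is at most $m\sigma'_S$ at the centre of any window.

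Minimize $\Phi$ plus $m^{-3}$ times the distance from that centre. On each group, the minimizer is within $m^4\sigma'_S$ of the centre, so it is interior. Hence $G_k$ has a subgradient there within $m^{-2}$ of $y$. The chain and our weights therefore form a sample of cost at most $2T$.

*The contradiction.* Suppose that the range of a weighted pair $(e,f)$ meets $D_0$ at $z_0$ and meets $D_1$ at $z_1$. Consider the affine function
$$z'\mapsto u_e-u_f+\pi_e(z')-\pi_f(z').$$
It is within $m^{O(1)}\sigma_S$ of a member of $\mathcal D'$ at both ends of $I$, and hence at $z$. So $e$ and $f$ are $\Theta^3\sigma_S$-adjacent. This contradicts their layers.

Thus, at one of the two ends, pairs of weight at least $2m^\varepsilon T$ have ranges missing $D_k$. Keeping only these pairs contradicts the choice of $D_k$. □

*Proof of Theorem 1.1.* Capacities are at most $2m$. So every $z$ has property $H(\mathcal D,2,m^2)$ for the smallest dictionary. Start with the set of all breakpoints.

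At each stage, cover each current set by calm intervals using Lemma 2.3, and set aside the uncovered points. If $T\ge1/4$, apply Lemma 4.2 to the breakpoints in each interval and continue.

After $O(1/\varepsilon)$ stages we have $1/m\le T<1/4$. We claim that the calm intervals of this stage contain none of the current breakpoints.

Let $z$ be such a breakpoint in $I$, and let $x$ be the incidence vector of an optimal common base. By Frank's weight-splitting theorem [8], $\omega(z)=u+v$, where $x$ maximizes $u$ over $B_1$ and $v$ over $B_2$. Use the single group $E$ with an arbitrary scale $\sigma>0$, and take both states equal to $(x,x)$.

Each face in Lemma 4.1 contains a point at distance less than 1 from $x$. These faces have 0–1 vertices, so they contain $x$. Therefore $x$ is within $3m^2\sigma$ of optimal at every $z'\in I$. Letting $\sigma\to0$ shows that $x$ is optimal throughout $I$. This is impossible, since a breakpoint has optimal bases of different slopes.

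Thus every breakpoint is eventually set aside. At each stage, $\log Y$ is multiplied by $O(\log m)$. Hence, with constants depending on $\varepsilon$,
$$\log(1/\theta)=\log^{O(1)}m,\qquad\log|\mathcal G|\le m^{3\varepsilon}\log^{O(1)}m.$$
The number of points set aside is therefore at most $2^{m^{4\varepsilon}}$ for large $m$. Since $\varepsilon$ is arbitrary, the theorem follows. □

*Proof of Corollary 1.2.* Apply Theorem 1.1, with negated costs, on each of the at most $2m+1$ intervals determined by the $c_e$ and $c_e^u$. On each interval, the Eisner–Severance method [6] computes the curve with a number of optimization calls linear in its number of pieces.

The upper and lower boundaries of a planar projection each correspond to one parametric problem. This gives the second statement. □

## 5. Conclusions

For two arbitrary matroids, the cost curve of bottleneck capacity expansion with fixed or linear costs has $2^{m^{o(1)}}$ pieces. The same holds for the optimal value under any weights that are affine in one parameter. The main tool, Theorem 3.1, applies to every convex submodular function invariant under constants.

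The use of Ramsey's theorem makes the $o(1)$ term tend to zero very slowly. We do not obtain a quasi-polynomial bound, even for bipartite matching. The proof also needs a submodular dual function, so it does not cover matchings in nonbipartite graphs. Both questions deserve further study.
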